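\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}[thm]
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\tK{\widetilde K}

\title{Exact uniform rates for kernel averages under fixed design\\ with strongly mixing, parameter-dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case uniform error of kernel averages on the grid $t/T$. The data form a possibly nonstationary triangular array that is Lipschitz in an $m$-dimensional parameter, has $s$ moments, and has strong mixing coefficients $O(k^{-\beta})$. We obtain necessary and sufficient bandwidth conditions for the rate $\sqrt{\ln T/(Th)}$, both in probability and almost surely. This strictly improves the main theorem of \citet{mt} and shows how far it can be improved. If mixing is assumed for each parameter value separately, the dimension of a bounded parameter set has no effect on the rate below the critical value $s(\beta+1)/(s-1)$, and enters the rate from that value on. If mixing holds jointly in the parameter, neither the dimension nor a polynomial expansion of the parameter set has any effect. The kernel may be discontinuous and may have unbounded support. The results are applied to local linear regression.
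\end{abstract}

\section{Introduction}\label{sec1}

Uniform rates for kernel averages are the usual first step in the analysis of nonparametric and semiparametric time series estimators. Under random design and strong mixing, the standard references are \citet{hansen} for stationary data and \citet{kristensen} for heterogeneous data that depend on a parameter. \citet{mt} recently treated the deterministic design $t/T$. In each of these papers the rate $\sqrt{\ln T/(Th)}$ requires a lower bound on the mixing exponent $\beta$ and a lower bound on the bandwidth $h$. In the last two, both requirements become more severe as the dimension of the parameter grows. The reason is that an exponential inequality, which carries a polynomially small mixing error, is applied at every point of a single fine grid.

Sharper tools are available in neighbouring settings. For one sum of strongly mixing variables with $s$ moments, the Fuk--Nagaev inequality of \citet[Chapter 6]{rio} has a polynomial term with exponent $q=s(\beta+1)/(s+\beta)$. When there is no parameter and $q>2$, that inequality already yields our upper bound up to logarithms. For bounded stationary sequences, related inequalities and their optimality are studied by \citet{dgm} and \citet{dmr}. For suprema over classes of functions under polynomial strong mixing, the conditions of \citet{ap} and \citet{hansen96} become stronger with the size of the class, although \citet{bucher} obtains a dimension-free condition for empirical distribution functions. The cost of a large class is known to be much smaller under geometric mixing \citep{dkmw} and under absolute regularity \citep[see, e.g.,][]{barendse}. To our knowledge, the actual cost of the parameter in a kernel average under polynomial strong mixing has not been identified.

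This paper identifies it through matching upper and lower bounds, logarithmic factors included. The answer depends on how mixing is assumed. \citet{mt} assume it for each parameter value separately. Differences between two parameter values then need not be mixing, so ordinary chaining is unavailable. We use instead a different grid of parameters at each time scale, and show that only a bounded number of blocks per scale and per smoothing window can have a large sum. The resulting rate changes form at the dimension $m_*=s(\beta+1)/(s-1)$. When mixing holds jointly in the parameter, as it does for functions of one mixing process, we show that the mixing error is incurred once for the whole grid. The rate is then the same as without a parameter.

Section \ref{sec2} states the results and compares them with those of \citet{mt}. Section \ref{sec3} applies them to local linear regression, and Section \ref{sec4} concludes. The proofs are in Appendix A and the lemmas they use are in Appendix B.

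\section{General results for kernel averages}\label{sec2}

Fix integers $j,m\ge0$ and a sequence $d_T\ge1$. Let $\Theta_T=\{\gamma\in\R^m:\|\gamma\|\le d_T\}$, which is a single point if $m=0$. Given an array $\{\epsilon_{i,T}(\gamma):1\le i\le T,\ \gamma\in\Theta_T\}$, a kernel $K$ and a bandwidth $h=h_T$, put $\tK(u)=u^jK(u)$ and
\[
\hat\Psi(x,\gamma)=\frac1{Th}\sum_{i=1}^T\epsilon_{i,T}(\gamma)\,\tK\Big(\frac{i/T-x}{h}\Big),\qquad
D_T=\sup_{\gamma\in\Theta_T}\sup_{x\in[0,1]}|\hat\Psi(x,\gamma)-\E\hat\Psi(x,\gamma)|.
\]
For $\sigma$-fields $\mathcal F,\mathcal G$, let $\alpha(\mathcal F,\mathcal G)=\sup\{|P(F\cap G)-P(F)P(G)|:F\in\mathcal F,G\in\mathcal G\}$. Define
\[
\alpha_{\gamma,T}(k)=\max_{t}\ \alpha\big(\sigma(\epsilon_{i,T}(\gamma):i\le t),\ \sigma(\epsilon_{i,T}(\gamma):i\ge t+k)\big),\qquad k\geq1.
\]
The joint coefficient $\alpha_T(k)$ is defined in the same way, with each $\sigma$-field generated by all $\gamma\in\Theta_T$ together. We use the following assumptions.

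\begin{enumerate}
\item[A.1] [Pointwise Mixing] There are $A,\beta>0$ with $\alpha_{\gamma,T}(k)\le Ak^{-\beta}$ for all $k$, $T$ and $\gamma\in\Theta_T$.
\item[A.1$'$] [Joint Mixing] There are $A,\beta,c>0$ with $\alpha_T(k)\le Ak^{-\beta}$ for all $k,T$, and $d_T\le T^c$ for large $T$.
\item[A.2] [Kernel Function] $\tK$ is integrable, has bounded variation on $\R$, and is not zero almost everywhere.
\item[A.3] [Parameter Dependence] There are $s>1$, numbers $\sigma_T>0$ and random variables $G_{i,T}\geq0$ with $\E G_{i,T}^s\le\sigma_T^s$ such that, almost surely, for all $\gamma,\gamma'\in\Theta_T$,
\[
|\epsilon_{i,T}(\gamma)|\le G_{i,T},\qquad|\epsilon_{i,T}(\gamma)-\epsilon_{i,T}(\gamma')|\le G_{i,T}\|\gamma-\gamma'\|.
\]
\item[A.4] [Bandwidth] $h\to0$, $Th\to\infty$, and at least one of the following holds: (a) $\beta(s-2)>s$; (b) $h\le T^{-\kappa}$ for some $\kappa\in(0,1)$ and all large $T$.
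\end{enumerate}

Assumptions A.2 and A.4 are in force throughout. We fix all the constants and sequences above and treat two classes of arrays at once.
\begin{itemize}
\item In the \emph{pointwise setting}, an array is \emph{admissible} if it satisfies A.1 and A.3, and we put $\mu=m$.
\item In the \emph{joint setting}, an array is \emph{admissible} if it satisfies A.1$'$ and A.3, and we put $\mu=0$.
\end{itemize}
Thus $\mu$ is the effective dimension of the parameter. Joint mixing holds whenever $\epsilon_{i,T}(\gamma)=f_{i,T}(W_{i,T},\gamma)$ and $\{W_{i,T}\}$ is strongly mixing at the stated rate.

The hypotheses of Theorem 1 of \citet{mt} are a special case of the pointwise setting. There $s>2$, the array has local Lipschitz coefficients $\xi_{i,T}(\gamma)$, and both $\sup_{\Theta_T}|\epsilon_{i,T}|$ and $\sup_{\Theta_T}\xi_{i,T}$ have $s$-th moments at most $C(1+d_T^\lambda)$. Since $\Theta_T$ is convex, the sum of these two suprema can serve as $G_{i,T}$, with $\sigma_T=Cd_T^{\lambda/s}$. Their lower bound on $\beta$ implies A.4(a). Their kernels are Lipschitz with compact support, whereas A.2 also admits the uniform and Gaussian kernels.

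The rates are expressed through
\[
m_*=\frac{s(\beta+1)}{s-1},\qquad q=\frac{s(\beta+1)}{s+\beta},\qquad \bar m=\max\{\mu,m_*\}.
\]
Note that $1/q=1/s+1/m_*$, that $q>1$, and that A.4(a) means $q>2$. For $\pi\in(0,1]$, put
\[
a_T=\sqrt{\frac{\ln T}{Th}},\qquad \omega_T(\pi)=\min\Big\{1,\frac{d_T^{\,\mu}}{\pi h(Th)^\beta}\Big\},
\]
\begin{equation}\label{eqb}
b_T(\pi)=(\pi h)^{-1/s}\,\omega_T(\pi)^{1/\bar m}\times
\begin{cases}1,&\mu\ne m_*,\\ \{1-\ln \omega_T(\pi)\}^{1-1/s},&\mu=m_*,\end{cases}
\end{equation}
and write $b_T=b_T(1)$. The letters $C$ and $c'$ denote positive constants that may change from line to line. All constants, including those implicit in $\asymp$, depend only on $A,\beta,s,m,c,\kappa$ and $\tK$. The threshold $T_0$ may also depend on the bandwidth sequence.

\subsection{Uniform convergence in probability}

Our main result bounds the quantiles of $D_T$ from both sides.

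\begin{thm}\label{t1}
In either setting there are $C,c_0>0$ and $T_0$ with the following properties.
\begin{enumerate}
\item[(i)] For every admissible array, every $T\ge T_0$ and every $\pi\in(0,1]$,
\[
P\big(D_T>C\sigma_T\{a_T+b_T(\pi)\}\big)\le\pi .
\]
In particular, $D_T=O_p(\sigma_T(a_T+b_T))$.
\item[(ii)] For every sequence $\pi_T\in(0,1]$ there is an admissible array, whose rows are stationary and mutually independent, such that
\[
P\big(D_T\ge c_0\sigma_Tb_T(\pi_T)\big)\ge c_0\pi_T,\qquad T\ge T_0.
\]
\item[(iii)] If $\mu\ge1$ or A.4(b) holds, there is an admissible array with $P(D_T\ge c_0\sigma_Ta_T)\to1$.
\end{enumerate}
Consequently, if $\mu\ge1$ or A.4(b) holds, a sequence $\rho_T>0$ satisfies $D_T=O_p(\sigma_T\rho_T)$ for all admissible arrays if and only if $a_T+b_T=O(\rho_T)$.
\end{thm}

The term $a_T$ comes from Gaussian fluctuations. The term $b_T$ comes from one long run of large observations near one parameter value. If $d_T^\mu$ is bounded and $\mu<m_*$, then
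\[
b_T\asymp\min\{h^{-1/s},\ T^{1/q}/(Th)\},
\]
which does not involve $m$. This always applies in the joint setting.

To describe when $a_T$ dominates, define
\begin{equation}\label{eqQ}
\frac1{\bar q}=\frac1s+\frac1{\bar m},\qquad\nu=\frac1s+\frac{\beta+1}{\bar m}-\frac12,\qquad
Q_T=\frac{T^{1/\bar q}\,d_T^{\,\mu/\bar m}}{(Th)^\nu\sqrt{\ln T}}\times
\begin{cases}1,&\mu\ne m_*,\\(\ln T)^{1-1/s},&\mu=m_*.\end{cases}
\end{equation}

\begin{corol}\label{c1}
$D_T=O_p(\sigma_T\sqrt{\ln T/(Th)})$ for all admissible arrays if and only if $Q_T=O(1)$. If $\mu<m_*$ and $d_T\asymp T^r$, this condition reads
\begin{equation}\label{eqth1}
\frac1{T^{\theta_1}h\ln T}=O(1),\qquad\theta_1=\frac{\beta(s-2)-s-2r\mu(s-1)}{s(\beta+1)}.
\end{equation}
\end{corol}

For comparison, Theorem 1 of \citet{mt} takes $d_T=T^r$ with $r\le c$ and concludes that $D_T=O_p(d_T^\lambda a_T)$ when
\begin{equation}\label{eqth0}
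\frac{\ln T}{T^{\theta_0}h}=o(1),\qquad\theta_0=\frac{\beta(s-2)-m(s-1)(1+2c)-2s+1}{\beta s+m(s-1)+1}>0.
\end{equation}
Positivity of $\theta_0$ forces $m<\beta<m_*$, so \eqref{eqth1} applies, and we always have $\theta_1>\theta_0$. Indeed, for $m\ge1$ the numerator of $\theta_1$ is larger and its denominator is no larger. For $m=0$, $\theta_1$ is obtained by adding $s-1$ to the numerator and denominator of $\theta_0<1$. Thus, under their hypotheses, the range of bandwidths is extended by a power of $T$, and the factor $d_T^\lambda$ is reduced to $d_T^{\lambda/s}$. The arrays in Theorem \ref{t1}(ii)--(iii) also satisfy their Lipschitz and moment conditions (Technical Remark (ii) in Appendix A), so the lower bounds apply to their class.

As an example, take $s=4$, $\beta=10$ and a bounded parameter set. Condition \eqref{eqth0} gives $\theta_0<7/47$ for $m=2$, which excludes $h=T^{-1/5}$, and it cannot be met for $m\ge5$. The exact exponent is $\theta_1=4/11$ for all $m\le14$ under A.1, and for every $m$ under A.1$'$.

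The difference between the two settings is real. Let $d_T$ be bounded. By \eqref{eqQ}, some bandwidth $h=T^{-\theta}$ with $0<\theta<1$ guarantees the rate $\sigma_Ta_T$ if and only if $\nu>1/\bar q$, that is,
\[
\beta(s-2)>s\quad\text{and}\quad\mu<2\beta .
\]
The second restriction is present only under pointwise mixing.

\subsection{Almost sure uniform convergence}

Since Theorem \ref{t1} is sharp at every probability level, it also determines the almost sure rates. No relation between different rows of the array is assumed.

\begin{thm}\label{t2}
The following statements hold in either setting.
\begin{enumerate}
\item[(i)] If $\pi_T\in(0,1]$ is summable, then $D_T=O_{a.s.}(\sigma_T\{a_T+b_T(\pi_T)\})$ for every admissible array.
\item[(ii)] Conversely, suppose $D_T=O_{a.s.}(\sigma_T\rho_T)$ for every admissible array. Then $b_T(\pi_T)=O(\rho_T)$ for some summable $\pi_T\in(0,1]$. If $\mu\ge1$ or A.4(b) holds, then also $a_T=O(\rho_T)$.
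\end{enumerate}
\end{thm}

\begin{corol}\label{c2}
$D_T=O_{a.s.}(\sigma_T\sqrt{\ln T/(Th)})$ for all admissible arrays if and only if $\sum_{T\geq2}Q_T^{\bar q}<\infty$. If $\mu<m_*$, $d_T\asymp T^r$ and $h\asymp T^{-\theta}$ with $0<\theta<1$, this condition reads
\[
\theta\le\theta_2=\frac{(\beta+1)(s-4)-(s-1)(4+2r\mu)}{s(\beta+1)}.
\]
\end{corol}

Theorem 2 of \citet{mt} states the rate $o_{a.s.}(d_T^\lambda a_T)$ under a bandwidth condition with exponent
\[
\frac{(\beta+1)(s-4)-(s-1)(5+m(1+2c))}{(\beta+1)+(m+1)(s-1)}.
\]
Two corrections are needed when $\lambda=0$. First, Theorem \ref{t1}(iii) shows that $o_{a.s.}$ must be replaced by $O_{a.s.}$, even for independent Gaussian data. Second, the printed exponent tends to $s-4$ as $\beta\to\infty$, which Corollary \ref{c2} rules out. Their discussion gives the limit $1-4/s$, so the first term of the denominator was presumably meant to be $s(\beta+1)$. With that reading, their exponent is strictly smaller than $\theta_2$.

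\section{Application to a nonparametric regression model}\label{sec3}

Let $\Theta\subset\R^m$ be a fixed ball centered at the origin, and suppose that
\[
Y_{t,T}(\gamma)=g(t/T,\gamma)+V_{t,T}(\gamma),\qquad\E V_{t,T}(\gamma)=0,\qquad\gamma\in\Theta.
\]
Such responses arise when a trend is profiled out of a semiparametric model. For instance, $Y_{t,T}(\gamma)=Y_{t,T}-X_{t,T}^\intercal\gamma$ in a partially linear model with $m$ regressors. With $u_t=(t/T-x)/h$ and $z(u)=(1,u)^\intercal$, the local linear estimator is
\[
\hat g(x,\gamma)=(1,0)\,S_{T,x}^{-1}\,\frac1{Th}\sum_{t=1}^Tz(u_t)K(u_t)Y_{t,T}(\gamma),\qquad
S_{T,x}=\frac1{Th}\sum_{t=1}^Tz(u_t)z(u_t)^\intercal K(u_t).
\]
We add two assumptions.
\begin{enumerate}
\item[A.5] [Regression Kernel] $K$ is a symmetric probability density with compact support and bounded variation.
\item[A.6] [Smoothness] $g$ is twice differentiable in $x$, and $\partial_x^2g$ is bounded on $[0,1]\times\Theta$.
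\end{enumerate}

\begin{thm}\label{t3}
Let $\{V_{t,T}(\gamma)\}$ be admissible with $\Theta_T=\Theta$ and constant $\sigma_T$, and let A.4--A.6 hold. Then
\[
\sup_{\gamma\in\Theta}\sup_{x\in[0,1]}|\hat g(x,\gamma)-g(x,\gamma)|=O(h^2)+O_p(a_T+b_T).
\]
If $\mu<m_*$ and $h\asymp(\ln T/T)^{1/5}$, the left side is $O_p((\ln T/T)^{2/5})$ when $\beta(2s-5)\ge3s$, and it is $O_{a.s.}((\ln T/T)^{2/5})$ when $\beta(s-5)\ge4s$.
\end{thm}

For this bandwidth, condition \eqref{eqth0} requires $\beta(2s-5)>5s-2+3m(s-1)$. In the partially linear example with four moments, that is $\beta>6+3m$. If $(Y_{t,T},X_{t,T})$ is strongly mixing, Theorem \ref{t3} needs only $\beta\ge4$, whatever the number of regressors.

\section{Conclusion}\label{sec4}

The worst-case uniform rate of a fixed-design kernel average under polynomial strong mixing is $\sigma_T(a_T+b_T)$. The classical rate is guaranteed in probability exactly when $Q_T$ is bounded, and almost surely exactly when $Q_T^{\bar q}$ is summable. The dimension of the parameter enters these conditions only when mixing is assumed pointwise.

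Three limits of the results should be noted. Bandwidths that violate A.4(b) are covered only when $q>2$. For such bandwidths and $\mu=0$, we do not claim that the factor $\ln T$ in $a_T$ is sharp. Finally, the necessity statements concern triangular arrays. For the initial segments of a single sequence, weaker conditions may suffice, especially for almost sure convergence.

\section*{Appendix A: Proofs}

By scaling we take $\sigma_T=1$. We drop the index $T$ where possible and assume that $T$ is large. Write $n=Th$ and $p=s/(s-1)$, so that $m_*=p(\beta+1)$. For $U=T/\pi\geq T$, define
\begin{equation}\label{eqJ}
\ell=(Ud^\mu)^{1/(\beta+1)},\qquad J(U)=U^{1/s}\Big(\int_0^n\varphi(t/\ell)\,dt\Big)^{1/p},
\end{equation}
where $\varphi(t)=\min\{1,t^{-m_*/\mu}\}$ if $\mu\ge1$, and $\varphi(t)=I(t\le1)$ if $\mu=0$. Lemma \ref{lJ} shows that $J(T/\pi)\asymp nb_T(\pi)$.

\medskip\noindent\textbf{Proof of Theorem \ref{t1}(i).}
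We prove that
\begin{equation}\label{eqgoal}
P\big(nD_T>C\{\sqrt{n\ln T}+J(U)\}\big)\le C\pi .
\end{equation}
By Lemma \ref{lJ}, $J(tU)\le t^{1/q}J(U)$ for $t\geq1$. Hence \eqref{eqgoal}, applied with $\pi/C$ in place of $\pi$, gives the stated inequality. The same bound gives $b_T(\pi)\le C\pi^{-1/q}b_T$, and thus the $O_p$ statement.

Put $X_i(\gamma)=\epsilon_i(\gamma)-\E\epsilon_i(\gamma)$ and $H_i=G_i+\E G_i$, and set both to zero for $i>T$. Then $H_i$ bounds $|X_i|$ and its Lipschitz constant, and $\E H_i^s\le2^s$. For a set $B$ of indices, write $S_B(\gamma)=\sum_{i\in B}X_i(\gamma)$ and $H(B)=\sum_{i\in B}H_i$. By Markov's inequality, with probability at least $1-\pi$,
\begin{equation}\label{eqH}
\Big(\sum_iH_i^s\Big)^{1/s}\le2U^{1/s}.
\end{equation}

\emph{Step 1: removing the kernel.}
Let $N$ be the integer with $2^N\le n<2^{N+1}$. A \emph{block of level} $k\in\{0,\dots,N\}$ is a set $\{a2^k+1,\dots,(a+1)2^k\}$ with an integer $a\ge0$. A \emph{window} is a block of level $N$ that meets $\{1,\dots,T\}$. There are at most $2T2^{-N}$ windows. Let $M$ be the supremum of $|S_{B}(\gamma)|$ over $\gamma\in\Theta_T$ and over all initial segments $B$ of windows.

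Fix $x$ and put $w_i=\tK((i/T-x)/h)$. Summation by parts within each window gives
\[
\Big|\sum_iw_iX_i(\gamma)\Big|\le M\Big(\sum_{a\ge1}|w_{a2^N}|+\sum_{i\geq1}|w_i-w_{i+1}|\Big).
\]
The second sum is at most the total variation of $\tK$. The first is bounded by Lemma \ref{lR}, because its arguments have spacing $2^N/n\in(1/2,1]$. Therefore $nD_T\le CM$.

If $n\le\ell$, H\"older's inequality and \eqref{eqH} give $M\le2U^{1/s}n^{1/p}=2J(U)$, and \eqref{eqgoal} follows. From now on let $n>\ell$. Then $n\ge T^{1/(\beta+1)}$ and $J(U)\ge U^{1/s}\ell^{1/p}\ge U^{1/q}\geq T^{1/q}$. Define $\eta\in(0,1/2)$ by $2\eta=(1/2-1/q)/(\beta+1)$ if A.4(a) holds, and by $2\eta=\kappa/q$ otherwise. In both cases
\begin{equation}\label{eqeta}
n^{1/q}T^{2\eta}\le\sqrt n+J(U).
\end{equation}

\emph{Step 2: few blocks have large sums.}
With $C_0$ from Lemma \ref{lT}, put
\[
y_k=C_0\sqrt{2^k\ln T}+n^{1/q}T^\eta,\qquad\varepsilon=T^{-\eta}.
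\]
Since $N+1\le T^\eta$ for large $T$, \eqref{eqeta} gives
\begin{equation}\label{eqy}
\sum_{k=0}^Ny_k\le C\{\sqrt{n\ln T}+J(U)\}.
\end{equation}
For each $\gamma$ and each block $B$ of level $k$, Lemma \ref{lT} and $q>1$ give
\begin{equation}\label{eqone}
P(|S_B(\gamma)|>y_k)\le4T^{-2}+C2^kn^{-1}(\ln T)^{q+1}T^{-q\eta}\le2^{k-N}\varepsilon .
\end{equation}
For a finite set $\Gamma\subset\Theta_T$, let $F_k(\Gamma)$ be the event that, for some $\gamma\in\Gamma$, some window contains at least $2R$ blocks $B$ of level $k$ with $|S_B(\gamma)|>y_k$. We claim that, for a large enough constant integer $R$,
\begin{equation}\label{eqF}
P(F_k(\Gamma))\le CT2^{-k(\beta+1)}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(P)] A.1 holds and $\Gamma$ is a single point;
\item[(J)] A.1$'$ holds, $\#\Gamma\le(3T^{1+c})^m$, and $2^{k(\beta+1)}\ge nT^{2\eta}$.
\end{enumerate}

Fix a window and take either its odd-numbered or its even-numbered blocks of level $k$. Apply Lemma \ref{lC} to the events $\{|S_B(\gamma)|>y_k\}$ and the $\sigma$-fields $\sigma(X_i(\gamma):i\in B,\gamma\in\Gamma)$. After adding trivial $\sigma$-fields and empty events, we may take $L=2^{N-k}$ and $\alpha=A2^{-k\beta}$. The hypothesis on the probabilities is \eqref{eqone}. We use the counts $Z_r$ defined in that lemma.

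In case (P), $P(Z_1\ge1)\le\varepsilon$. In case (J), $L\alpha\le AT^{-2\eta}\le\varepsilon$ and $\#\Gamma\le\varepsilon^{-b}$ for a constant integer $b$, so Lemma \ref{lC}(b) applies. In both cases there is a constant $r$ with $P(Z_r\ge1)\le T^{-\eta/3}\le1/2$. Take $R=r\lceil3(\beta+1)/\eta\rceil$. Lemma \ref{lC}(a) gives $P(Z_R\ge1)\le T^{-\beta-1}+2L\alpha$. Summing over the two parities and all windows,
\[
P(F_k(\Gamma))\le4T2^{-N}\big(T^{-\beta-1}+2A2^{N-k(\beta+1)}\big).
\]
This proves \eqref{eqF}, because $2^k\le T$.

\emph{Step 3: one grid for each level.}
For $\delta\in(0,1]$, fix a $\delta$-net $\Gamma(\delta)\subset\Theta_T$ with at most $(3d/\delta)^m$ points. Call $\Delta\in(0,1]$ \emph{valid at level} $k$ if, for every $\gamma\in\Theta_T$, each window contains fewer than $2R$ blocks $B$ of level $k$ with
\begin{equation}\label{eqbad}
|S_B(\gamma)|>y_k+\Delta H(B).
\end{equation}
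No block satisfies \eqref{eqbad} when $\Delta=1$. By the Lipschitz bound, $\delta$ is valid at level $k$ outside $F_k(\Gamma(\delta))$. We show that, outside an event of probability $C\pi$, there are valid $\Delta_0=1,\Delta_1,\dots,\Delta_N$ with
\begin{equation}\label{eqD}
U^{1/s}\Big(\sum_{k=0}^N2^k\Delta_k^p\Big)^{1/p}\le C\{\sqrt n+J(U)\}.
\end{equation}

Suppose first that $\mu=0$. We may assume A.1$'$, since the two settings coincide when $m=0$. Put $U_1=\max\{U,nT^{2\eta}\}$. Let $\Delta_k=1$ if $2^{k(\beta+1)}\le U_1$, and let $\Delta_k=1/T$ otherwise. Summing \eqref{eqF} in case (J) over the levels of the second kind shows that all $\Delta_k$ are valid outside an event of probability $CT/U_1\le C\pi$. Moreover, $\sum_k2^k\Delta_k^p\le2U_1^{1/(\beta+1)}+2$. The left side of \eqref{eqD} is thus at most $CU_1^{1/q}\le C(U^{1/q}+n^{1/q}T^{2\eta})$, and \eqref{eqD} follows from \eqref{eqeta}.

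Now suppose that $\mu=m\ge1$, and put
\[
\delta_k=\varphi(2^k/\ell)^{1/p}=\min\{1,(\ell/2^k)^{(\beta+1)/m}\}.
\]
Let $V_k$ be the smallest $v\in\{1,2,4,\dots\}$ such that either $v\delta_k\ge1$ or $F_k(\Gamma(v\delta_k))$ does not occur. Then $\Delta_k=\min\{1,V_k\delta_k\}$ is always valid, and $\Delta_0=1$. Let $v\in\{1,2,4,\dots\}$. If $v\delta_k\ge1$, then $P(V_k>v)=0$. Otherwise, \eqref{eqF} in case (P) and a union bound give
\[
P(V_k>v)\le C\Big(\frac d{v\delta_k}\Big)^mT2^{-k(\beta+1)}=C\frac{Td^m}{\ell^{\beta+1}}\,v^{-m}=C\pi v^{-m}.
\]
Hence $\E[V_k^tI(V_k>1)]\le C\pi$ for each fixed $t\in(0,m)$.

Put $W=\sum_k2^k\delta_k^p$ and $\lambda_k=2^k\delta_k^p/W$. Since $\varphi$ is nonincreasing, $W\le2\int_0^n\varphi(t/\ell)\,dt$. Let $a=1$ if $m>p$, and let $a=m/(2p)$ otherwise. Then $a\le1$ and $ap<m$. We also have $\sum_k\lambda_k^a\le C$. This is clear when $a=1$. In the other case $m<m_*$, so the numbers $\lambda_k\le1$ form a geometric progression with ratio $2$ on $\{2^k\le\ell\}$, and one with ratio $2^{1-m_*/m}<1$ on $\{2^k>\ell\}$. It follows that
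\[
\E\Big(\sum_k\lambda_kV_k^pI(V_k>1)\Big)^a\le\sum_k\lambda_k^a\,\E[V_k^{ap}I(V_k>1)]\le C\pi .
\]
By Markov's inequality, $\sum_k\lambda_kV_k^p\le2$ outside an event of probability $C\pi$. In that case $\sum_k2^k\Delta_k^p\le2W$, which gives \eqref{eqD}.

\emph{Step 4: an adaptive partition.}
Suppose that \eqref{eqH} and the conclusion of Step 3 hold. Fix $\gamma\in\Theta_T$ and an initial segment $B_0$ of a window. Call a block of level $k$ \emph{bad} if it satisfies \eqref{eqbad} with $\Delta=\Delta_k$. The binary expansion of $\#B_0$ partitions $B_0$ into blocks, at most one of each level. Replace each bad block by its two halves, and repeat. The procedure stops, because no block of level $0$ is bad.

In the final partition $\mathcal P$, each block of level $k$ is either an original block or a half of a bad block of level $k+1$ in the same window. So $\mathcal P$ has at most $4R$ blocks of each level, and none of them is bad. Writing $k(B)$ for the level of $B$ and using H\"older's inequality,
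\[
|S_{B_0}(\gamma)|\le\sum_{B\in\mathcal P}\{y_{k(B)}+\Delta_{k(B)}H(B)\}
\le4R\sum_ky_k+\Big(4R\sum_k2^k\Delta_k^p\Big)^{1/p}\Big(\sum_iH_i^s\Big)^{1/s}.
\]
The right side does not depend on $\gamma$ or $B_0$. By \eqref{eqH}, \eqref{eqy} and \eqref{eqD}, it is at most $C\{\sqrt{n\ln T}+J(U)\}$. This proves \eqref{eqgoal}.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{t1}(ii).}
We begin with two observations that also serve for part (iii). First, $\tK$ has only countably many discontinuities, so it is nonzero at some point of continuity. After a change of sign, there are $u_0\in\R$ and $c_K,l_K\in(0,1]$ with
\begin{equation}\label{eqK}
\tK(u)\ge c_K,\qquad u_0\le u\le u_0+l_K.
\end{equation}
Second, it suffices to construct rows with $\E G_i^s\le C$ for large $T$. We can then rescale them by a constant, take them mutually independent, and set the finitely many remaining rows to zero. Let $\Theta^\circ=\{d/2\le\|\gamma\|\le d\}$ if $m\ge1$, and let $\Theta^\circ=\Theta_T$ if $m=0$.

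Let $U=T/\pi_T$. Fix $c_1\in(0,l_K]$ with $2c_1^{\beta+1}\le A\beta$, and put $\ell_1=c_1\ell$ and $n_1=\lceil c_1n\rceil$. For large $T$ we have $\ell_1\ge1$. Let $\delta_k=\varphi(k/\ell_1)^{1/p}$ for $1\le k\le n_1$, and $\delta_k=0$ for $k>n_1$. Define
\[
W=\sum_{k\geq1}\delta_k^p,\qquad g_k=(U/W)^{1/s}\delta_k^{p-1},\qquad V=\sum_{k\geq1}g_k\delta_k=U^{1/s}W^{1/p}.
\]
Since $(p-1)s=p$, we have $\sum_kg_k^s=U$. Since $\delta_1=1$,
\[
2W\ge1+W\ge\int_0^{c_1n}\varphi(t/\ell_1)\,dt=c_1\int_0^n\varphi(t/\ell)\,dt .
\]
Hence $V\ge c'J(U)$.

Let $\chi_t$ and $\gamma_t$, $t\in\mathbb Z$, be independent, where $\chi_t$ is Bernoulli with mean $1/U$ and $\gamma_t$ is uniform on $\Theta^\circ$. Put $r_t(\gamma)=\|\gamma-\gamma_t\|$ if $\mu\ge1$, and $r_t(\gamma)=0$ if $\mu=0$. Define the stationary sequence
\[
\epsilon_i(\gamma)=\max_{1\le k\le n_1}\chi_{i-k}\,g_k\,\{\delta_k-r_{i-k}(\gamma)\}_+ .
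\]
It satisfies A.3 with $G_i=\max_k\chi_{i-k}g_k$, because $\E G_i^s\le U^{-1}\sum_kg_k^s=1$.

Next we check mixing. For every $\gamma$ and $k\ge1$,
\[
P(\chi_t=1,\ r_t(\gamma)<\delta_k)\le2U^{-1}d^{-\mu}(\ell_1/k)^{\beta+1}=2c_1^{\beta+1}k^{-\beta-1}.
\]
For $\mu\ge1$ this follows from the volume bound $P(r_t(\gamma)<\delta)\le2(\delta/d)^m$. For $\mu=0$ it holds because $\delta_k=0$ when $k>\ell_1$. The variables $\epsilon_i(\gamma)$, $i\le u$, depend only on the pairs $(\chi_t,\gamma_t)$ with $t<u$. Since $\delta_k$ is nonincreasing, such a pair affects some $\epsilon_i(\gamma)$ with $i\ge u+l$ only if $\chi_t=1$ and $r_t(\gamma)<\delta_{u+l-t}$. The probability that this happens for some $t<u$ is at most
\[
2c_1^{\beta+1}\sum_{k>l}k^{-\beta-1}\le Al^{-\beta}.
\]
Thus each event $F$ determined by $(\epsilon_i(\gamma))_{i\ge u+l}$ agrees, outside a set of probability $Al^{-\beta}$, with an event $F'$ independent of $(\epsilon_i(\gamma))_{i\le u}$. For $F''$ determined by the latter variables,
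\[
|\mathrm{Cov}(I_F,I_{F''})|=|\E[(I_F-I_{F'})(I_{F''}-P(F''))]|\le Al^{-\beta}.
\]
This is A.1. When $\mu=0$ the row does not depend on $\gamma$, so the bound holds jointly.

The row involves only the indices $1-n_1\le t\le T-1$, of which there are at most $2T$. Consider the event that exactly one of the corresponding $\chi_t$ equals $1$, and that its index lies in $[T/4,T/2]$. Its probability is at least $(T/5)U^{-1}(1-1/T)^{2T}\ge\pi_T/80$. On this event let $t$ be that index and put $x=(t+1)/T-u_0h$. For large $T$ we have $x\in[0,1]$ and $t+n_1\le T$. By \eqref{eqK},
\[
n\hat\Psi(x,\gamma_t)=\sum_{k=1}^{n_1}g_k\delta_k\,\tK\big(u_0+(k-1)/n\big)\ge c_KV.
\]
On the other hand, $0\le\E\epsilon_i(\gamma)\le V/U$ for every fixed $\gamma$. Lemma \ref{lR} therefore gives $\sup_{x,\gamma}|n\E\hat\Psi(x,\gamma)|\le CnV/U\le ChV$. Since $h\to0$, on this event $nD_T\ge c_KV/2\ge c'nb_T(\pi_T)$.\qed

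\medskip\noindent\textbf{Proof of Theorem \ref{t1}(iii).}
Let $w(x)=(\tK((i/T-x)/h))_{i\le T}$, and let $e$ be a standard Gaussian vector in $\R^T$. For $x\in[1/4,3/4]$, at least $l_Kn-1$ of the arguments $(i/T-x)/h$ lie in $[u_0,u_0+l_K]$. Together with Lemma \ref{lR}, this gives $\|w(x)\|^2\asymp n$.

Suppose first that $h\le T^{-\kappa}$, and take $\epsilon_i(\gamma)=e_i$. By A.2, $\tK$ vanishes at infinity. Choose $L>1$ such that $|\tK(u)|\le c_K/2$ when $|u-u_0|\ge L-1$. The interval $[1/4,3/4]$ contains at least $1/(2Lh)$ points $x_a$ with spacing $Lh$. By \eqref{eqK}, $\|w(x_a)-w(x_b)\|^2\ge c'n$ for $a\ne b$. Sudakov's minoration gives $\E\max_a\langle w(x_a),e\rangle\ge c'\sqrt{n\ln T}$, and Gaussian concentration shows that this maximum has variance at most $Cn$ \citep[Chapters 1 and 3]{lt}. Chebyshev's inequality now gives the claim.

If $\mu\ge1$, use that construction, with $\kappa=1/2$, in the rows where $h\le T^{-1/2}$. In the other rows $n\ge T^{1/2}$, and we argue as follows. Let $N_1=\lceil n^{1/4}\rceil$, and let $\zeta_0,\dots,\zeta_{N_1+1}$ be independent standard normal variables, independent of $e$. Write $N_1\min\{1,\|\gamma\|/d\}=a+u$ with $a$ an integer and $0\le u<1$. With $v=w(1/2)/\|w(1/2)\|$, put
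\[
\zeta(\gamma)=\frac{(1-u)\zeta_a+u\zeta_{a+1}}{\sqrt{(1-u)^2+u^2}},\qquad
\epsilon_i(\gamma)=e_i+\{\zeta(\gamma)-\langle e,v\rangle\}v_i .
\]
For each $\gamma$, the vector $(\epsilon_i(\gamma))_{i\le T}$ is standard Gaussian, so A.1 holds. The function $\zeta(\cdot)$ and its Lipschitz constant are bounded by $CN_1\max_a|\zeta_a|$, whose $L^s$ norm is at most $CN_1^2\le C\sqrt n$. Since $|v_i|\le C/\sqrt n$, A.3 holds with $\E G_i^s\le C$. Finally, $n\hat\Psi(1/2,\gamma)=\|w(1/2)\|\zeta(\gamma)$. Hence
\[
nD_T\ge c'\sqrt n\max_{N_1/2\le a\le N_1}\zeta_a\ge c'\sqrt{n\ln T}
\]
with probability tending to one.

The last assertion of the theorem follows from (i), from (ii) with $\pi_T=1$, and from (iii).\qed

\medskip\noindent\textbf{Technical Remarks.}
\begin{enumerate}
\item[(i)] In the pointwise setting, mixing is used for one value of $\gamma$ at a time, and the Lipschitz coefficients are controlled only through \eqref{eqH}. This matters because A.1 says nothing about the dependence of these coefficients or of the increments in $\gamma$.
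\item[(ii)] \citet{mt} also bound the $s$-th moments of $\epsilon_{i,T}(\gamma)$ and $\xi_{i,T}(\gamma)$ by $C(1+\|\gamma\|^\lambda)$ at each $\gamma$, with $\lambda=0$ when $m=0$. For $m\geq1$, our examples are defined on all of $\R^m$, and their large values occur in $\Theta^\circ$. Multiply them by $d^{\lambda/s}\min\{1,(4\|\gamma\|/d-1)_+\}$. This preserves mixing and multiplies the lower bounds by $d^{\lambda/s}$. For $h\le1/8$, the new rows satisfy their conditions with $\xi_{i,T}(\gamma)=5d^{\lambda/s}G_iI(\|\gamma\|\ge d/8)$.
\end{enumerate}

\noindent\textbf{Proof of Corollary \ref{c1}.}
By Theorem \ref{t1}(i)--(ii), the rate holds for all admissible arrays if and only if $b_T=O(a_T)$. By Lemma \ref{lQ}, this is equivalent to $Q_T=O(1)$. If $\mu<m_*$, then $\bar q=q$ and $\nu=1/2$. Since $\theta_1=1-2/q-2r\mu/m_*$, we get $Q_T^2\asymp(T^{\theta_1}h\ln T)^{-1}$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{t2}.}
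Part (i) follows from Theorem \ref{t1}(i) and the Borel--Cantelli lemma. The statement about $a_T$ in part (ii) follows from Theorem \ref{t1}(iii).

By Lemma \ref{lJ}, $J$ is continuous, strictly increasing and unbounded for each $T$. Put $\pi_T=1$ if $J(T)\ge n\rho_T$. Otherwise define $\pi_T\in(0,1)$ by $J(T/\pi_T)=n\rho_T$. Suppose that $\sum_T\pi_T=\infty$. Choose $t_T\in(0,1]$ with $t_T\to0$ and $\sum_Tt_T\pi_T=\infty$. Lemma \ref{lJ} gives $b_T(t_T\pi_T)\ge c't_T^{-1/s}\rho_T$. Take the array of Theorem \ref{t1}(ii) for the sequence $t_T\pi_T$. Its rows are independent, so the second Borel--Cantelli lemma gives $\limsup_TD_T/\rho_T=\infty$ almost surely. This contradicts the hypothesis. Thus $\pi_T$ is summable. In particular $\pi_T<1$ for large $T$, and then $b_T(\pi_T)\asymp\rho_T$.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{c2}.}
By Theorem \ref{t2} and Lemma \ref{lQ}, the rate holds for all admissible arrays if and only if $Q_T^{\bar q}=O(\pi_T)$ for some summable $\pi_T\in(0,1]$. This is equivalent to the summability of $Q_T^{\bar q}$. In the special case, $\theta_2=\theta_1-2/q$ and
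\[
Q_T^q\asymp T^{-1+q(\theta-\theta_2)/2}(\ln T)^{-q/2}.
\]
The series converges for $\theta<\theta_2$ and diverges for $\theta>\theta_2$. It also converges for $\theta=\theta_2$, because $\theta_2>0$ forces $q>4$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{t3}.}
Apply Lemma \ref{lR} to $u^kK(u)I(-x/h<u\le(1-x)/h)$ for $k=0,1,2$. Uniformly in $x$,
\[
S_{T,x}=\int_{-x/h}^{(1-x)/h}z(u)z(u)^\intercal K(u)\,du+O(1/n).
\]
For small $h$, the range of integration contains the positive half or the negative half of the support of $K$. The integral over either half is a fixed positive definite matrix. Hence $S_{T,x}^{-1}$ is bounded uniformly in $x$ for large $T$.

The weights of $\hat g$ reproduce affine functions, vanish unless $|t/T-x|\le Ch$, and have a bounded absolute sum. Taylor's theorem therefore gives $\sup_{x,\gamma}|\E\hat g-g|=O(h^2)$. Moreover, $\sup_{x,\gamma}|\hat g-\E\hat g|$ is at most a constant times the sum of the quantities $D_T$ for $j=0$ and $j=1$. Theorem \ref{t1}(i) gives the first claim.

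If $\mu<m_*$ and $h\asymp(\ln T/T)^{1/5}$, then $h^2\asymp a_T\asymp(\ln T/T)^{2/5}$ and $Q_T\asymp T^{1/q-2/5}(\ln T)^{-3/5}$. So $Q_T$ is bounded when $q\ge5/2$, and $Q_T^q$ is summable when $q\ge5$. These are the two stated conditions on $\beta$ and $s$, and Corollaries \ref{c1} and \ref{c2} apply.\qed

\section*{Appendix B: Auxiliary Results}

The first three lemmas are deterministic. We keep the notation of Appendix A.

\begin{lem}\label{lR}
Let $f$ be integrable on $\R$ with finite total variation $\mathrm{TV}(f)$. For all $u\in\R$ and $\delta>0$,
\[
\Big|\delta\sum_{i\in\mathbb Z}f(u+i\delta)-\int_\R f\Big|\le\delta\,\mathrm{TV}(f).
\]
\end{lem}
\begin{proof}
On each interval $[u+i\delta,u+(i+1)\delta]$, the error is at most $\delta$ times the variation of $f$ on that interval. The same argument for $|f|$ gives absolute convergence.
\end{proof}

\begin{lem}\label{lJ}
The function $J$ in \eqref{eqJ} is continuous, and $t^{1/s}J(U)\le J(tU)\le t^{1/q}J(U)$ for $t\ge1$. Moreover, $J(T/\pi)\asymp nb_T(\pi)$ uniformly in $\pi\in(0,1]$.
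\end{lem}
\begin{proof}
The function $\Phi(\ell)=\int_0^n\varphi(t/\ell)\,dt=\ell\int_0^{n/\ell}\varphi(u)\,du$ is continuous and nondecreasing, and $\Phi(\ell)/\ell$ is nonincreasing. Since $1/s+1/(p(\beta+1))=1/q$, the first assertions follow.

Put $v=\min\{1,\ell/n\}=\omega_T(\pi)^{1/(\beta+1)}$. If $\mu=0$, then $\Phi=nv$. If $\mu\ge1$, then with $a=m_*/\mu$,
\[
\frac\Phi n=v+v^a\int_v^1u^{-a}\,du\asymp
\begin{cases}v,&\mu<m_*,\\ v(1-\ln v),&\mu=m_*,\\ v^{a},&\mu>m_*.\end{cases}
\]
It remains to note that $U^{1/s}n^{1/p}=n(\pi h)^{-1/s}$ and $v^{1/p}=\omega_T(\pi)^{1/m_*}$.
\end{proof}

\begin{lem}\label{lQ}
For any sequence $\pi_T\in(0,1]$, $b_T(\pi_T)=O(a_T)$ if and only if $Q_T=O(\pi_T^{1/\bar q})$.
\end{lem}
\begin{proof}
Let $\tilde\omega=d^\mu/(\pi_Thn^\beta)$, so that $\omega_T(\pi_T)=\min\{1,\tilde\omega\}$ and $\tilde\omega\ge T^{-\beta}$. By \eqref{eqQ}, $\pi_T^{-1/\bar q}Q_Ta_T$ equals $(\pi_Th)^{-1/s}\tilde\omega^{1/\bar m}$, multiplied by $(\ln T)^{1-1/s}$ if $\mu=m_*$. Also, since $1\le n\le T$,
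\[
(\pi_Th)^{1/s}a_T\le T^{-1/s}n^{1/s-1/2}\sqrt{\ln T}\le T^{-\min\{1/s,1/2\}}\sqrt{\ln T}.
\]
Thus either condition in the lemma forces $\tilde\omega\le T^{-c'}$ for large $T$. Then $\omega_T(\pi_T)=\tilde\omega$ and $1-\ln\tilde\omega\asymp\ln T$. Hence $b_T(\pi_T)\asymp\pi_T^{-1/\bar q}Q_Ta_T$, and the other condition follows.
\end{proof}

The next result is Theorem 2.1 of \citet{liebscher}. It is also Lemma 8 of \citet{mt}.

\begin{lem}[Liebscher]\label{lL}
Let $Y_1,\dots,Y_L$ be centered, with $|Y_i|\le M$ and strong mixing coefficients $\alpha(\cdot)$. Let $b\in\{1,\dots,L\}$, and let $v_b$ be the largest variance of a sum of at most $b$ consecutive terms. For $t>4bM$,
\[
P\Big(\Big|\sum_iY_i\Big|>t\Big)\le4\exp\Big(-\frac{t^2}{64Lv_b/b+8tbM/3}\Big)+\frac{4L}b\,\alpha(b).
\]
\end{lem}

From it we derive a rough inequality of Fuk--Nagaev type, by the truncation argument familiar from \citet[Chapter 6]{rio}. Its logarithmic loss is absorbed in \eqref{eqone} and does not reach the final rate.

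\begin{lem}\label{lT}
Let $X_1,\dots,X_L$ be centered, with $\E|X_i|^s\le2^s$ and $\alpha(k)\le Ak^{-\beta}$, and let $T\ge\max\{L,3\}$. There are $C_0,C$, depending only on $A,\beta,s$, such that for $y\ge C_0\sqrt{L\ln T}$,
\[
P\Big(\Big|\sum_iX_i\Big|>y\Big)\le4T^{-2}+CL(\ln T)^{q+1}y^{-q}.
\]
\end{lem}
\begin{proof}
Let $C_0>32$ and $z=y/(C_0\ln T)$. We may assume $Lz^{-q}\ln T\le1$, since otherwise the bound is trivial with $C\ge C_0^q$. Then $z\ge1$. Put $\tau=z^{\beta/(s+\beta)}$ and $b=\lceil z/\tau\rceil$, so that $z\le b\tau\le2z$. Let $Y_i$ be the centered version of $X_iI(|X_i|\le\tau)$. Then $|Y_i|\le2\tau$, and Markov's inequality gives
\[
P\Big(\Big|\sum_i(X_i-Y_i)\Big|>y/2\Big)\le CL\tau^{1-s}/z=CLz^{-q}.
\]
If $b>L$, then $|\sum_iY_i|\le4z<y/2$ and we are done. Let $b\le L$. We claim that
\[
v_b/b\le C(1+z^{2-q}\ln T).
\]
If $s\le2$, then $v_b/b\le b\max_i\E Y_i^2\le Cb\tau^{2-s}\le Cz^{2-q}$. If $s>2$, Davydov's covariance inequality \citep[Chapter 1]{rio} gives $|\mathrm{Cov}(Y_i,Y_{i+k})|\le C\alpha(k)^{1-2/s}\le Ck^{-a}$ with $a=\beta(1-2/s)$. The claim then follows from $\sum_{k\le b}k^{-a}\le C(1+b^{1-a}\ln T)$ and $b^{1-a}\asymp z^{2-q}$.

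Consequently $Lv_b/b\le C(L+z^2)$. Apply Lemma \ref{lL} with $M=2\tau$ and $t=y/2>16z\ge4bM$. The denominator in the exponent is at most $C(L+z^2+yz)\le Cy^2/(C_0\ln T)$, where $C$ does not depend on $C_0$. For large $C_0$ the exponential term is therefore at most $4T^{-2}$. The mixing term is at most $4ALb^{-\beta-1}\le4ALz^{-q}$.
\end{proof}

The following dimension-free covariance inequality is due, up to the constant, to \citet{dp}. We include the short proof in the case we need.

\begin{lem}\label{lG}
Let $u,v$ be random vectors in a Euclidean space that take finitely many values and satisfy $\|u\|^2,\|v\|^2\le z$. Then $|\E\langle u,v\rangle-\langle\E u,\E v\rangle|\le8z\,\alpha(\sigma(u),\sigma(v))$.
\end{lem}
\begin{proof}
Put $c_{xy}=P(u=x,v=y)-P(u=x)P(v=y)$. For any signs $s_x,t_y$, the sum $\sum c_{xy}s_xt_y$ is four times the covariance of two indicators, so its modulus is at most $4\alpha(\sigma(u),\sigma(v))$. By Grothendieck's inequality, replacing the products $s_xt_y$ by inner products of vectors in the unit ball increases this bound by a factor less than $2$ \citep{krivine}. Apply this to the vectors $x/\sqrt z$ and $y/\sqrt z$.
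\end{proof}

The last lemma counts rare events. Part (a) is a stopping time argument in the manner of \citet{hj}; see \citet{bucher} for a related argument under strong mixing. Part (b) replaces the union bound over the parameter grid in the joint setting.

\begin{lem}\label{lC}
Let $\mathcal G_1,\dots,\mathcal G_L$ be $\sigma$-fields with $\alpha(\mathcal G_1\vee\dots\vee\mathcal G_i,\ \mathcal G_{i+1}\vee\dots\vee\mathcal G_L)\le\alpha$ for all $i$. Let $\Gamma$ be finite and $0<\varepsilon<1$. For $\gamma\in\Gamma$, let $E_i(\gamma)\in\mathcal G_i$ satisfy $P(E_i(\gamma))\le\varepsilon/L$. Let $Z_r$ be the number of $\gamma\in\Gamma$ for which at least $r$ of the events $E_1(\gamma),\dots,E_L(\gamma)$ occur.
\begin{enumerate}
\item[(a)] If $P(Z_r\ge1)\le\varrho\le1/2$, then $P(Z_{kr}\ge1)\le\varrho^k+2L\alpha$ for all integers $k\ge1$.
\item[(b)] If $L\alpha\le\varepsilon$ and $\#\Gamma\le\varepsilon^{-b}$ for an integer $b\geq0$, then $P(Z_r\ge1)\le9(2b+1)\sqrt\varepsilon$ for $r=2^{2b+1}$.
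\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $\tau_0=0$. Let $\tau_{k+1}$ be the first $i>\tau_k$ such that, for some $\gamma$, at least $r$ of $E_{\tau_k+1}(\gamma),\dots,E_i(\gamma)$ occur. Put $\tau_{k+1}=\infty$ if there is no such $i\le L$. The event $\{\tau_k=i\}$ belongs to $\mathcal G_1\vee\dots\vee\mathcal G_i$. On it, $\tau_{k+1}$ is finite exactly when some $\gamma$ has at least $r$ occurrences after $i$. The latter event belongs to $\mathcal G_{i+1}\vee\dots\vee\mathcal G_L$ and has probability at most $\varrho$. Summing over $i$ gives
\[
P(\tau_{k+1}<\infty)\le\varrho P(\tau_k<\infty)+L\alpha,
\]
and hence $P(\tau_k<\infty)\le\varrho^k+2L\alpha$. If some $\gamma$ has $kr$ occurrences, then by induction on $l\le k$, $\tau_l$ is at most the index of its $lr$-th occurrence. So $\tau_k<\infty$.

(b) Fix $r\ge1$ and $z>0$. Define random vectors $u_i,v_i\in\{0,1\}^\Gamma$ as follows. Put $u_i(\gamma)=1$ if the $r$-th occurrence for $\gamma$ has index $i$. Put $v_i(\gamma)=1$ if $\gamma$ has at least $r$ occurrences after $i$. Then
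\[
Z_{2r}=\sum_i\langle u_i,v_i\rangle,\qquad\|u_i\|^2\le Z_r,\qquad\|v_i\|^2\le Z_r.
\]
Let $\tilde u_i=u_iI(\|u_i\|^2\le z)$ and $\tilde v_i=v_iI(\|v_i\|^2\le z)$. These vectors are measurable with respect to $\mathcal G_1\vee\dots\vee\mathcal G_i$ and $\mathcal G_{i+1}\vee\dots\vee\mathcal G_L$, respectively. Each coordinate of $\E\tilde u_i$ is at most $\varepsilon/L$, and the coordinates of $\E\tilde v_i$ sum to at most $z$. By Lemma \ref{lG},
\[
\E[Z_{2r}I(Z_r\le z)]\le\sum_i\E\langle\tilde u_i,\tilde v_i\rangle\le L\Big(\frac{\varepsilon z}L+8\alpha z\Big)\le9\varepsilon z .
\]
Markov's inequality gives $P(Z_{2r}>\sqrt\varepsilon z,\ Z_r\le z)\le9\sqrt\varepsilon$. Apply this with $r=2^l$ and $z=\varepsilon^{-b+l/2}$ for $l=0,\dots,2b$, starting from $Z_1\le\varepsilon^{-b}$. Outside an event of probability $9(2b+1)\sqrt\varepsilon$, we obtain $Z_{2^{2b+1}}\le\sqrt\varepsilon<1$.
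\end{proof}

\end{document}
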